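\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\fem}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Local Refinement Can Make Multilevel CNNs\\ for Parametric PDEs Exponentially Large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sch\"utte and Eigel proposed a convolutional neural network (CNN) that imitates an adaptive finite element method (AFEM) for the parametric diffusion equation, with a parameter bound that is polynomial in the number $L$ of levels. We show that reproducing the solution of this AFEM can require exponentially many parameters. For an affine coefficient within one percent of a constant, the AFEM selects a space on which every CNN with continuous activations needs $\Omega(2^{L/2})$ parameters to reach a fixed accuracy. On the slightly larger uniform space, $\Oo(L)$ parameters suffice.

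The exponent is sharp. It is attained on the example, and on every space spanned by multilevel hat functions if the network is given images precomputed from the space. Discontinuous piecewise polynomial activations still require exponential size, even for the mean square error. Dilated convolutions restore polynomial size.
\end{abstract}

\section{Introduction}

Neural networks are widely used as surrogates for parametric partial differential equations (PDEs). A common way to justify an architecture is to show that it can imitate a classical solver. For the diffusion equation on a uniform grid with $L$ levels, Hei\ss, G\"uhring and Eigel~\cite{HGE} showed that U-Nets can imitate multigrid cycles, which gives accuracy $\eps$ with $\Oo(L\log\eps^{-1})$ parameters. Other upper bounds for CNNs can be found in~\cite{FFMZ}. Sch\"utte and Eigel~\cite{SE} carried the multigrid approach over to adaptive discretizations. Since multilevel solvers remain optimal on standard locally refined meshes~\cite{DK,AH}, one expects adaptivity to add little to the size of the network.

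Lower bounds in operator learning are known for worst-case members of large classes of operators~\cite{LS}. The Borsuk--Ulam argument of~\cite{DHM} has been used to bound the latent dimension of autoencoders~\cite{FMZ} and the size of networks whose weights depend continuously on the equation~\cite{Sch}. Communication arguments limit graph neural networks~\cite{Lou}. Closest to our method is the work of Miller and Stout~\cite{MS} on the pyramid computer, a hierarchy of grids on which moving data across the image takes about the square root of the amount of data in time. We show that an adaptive discretization can run into this bottleneck although the PDE is almost the Poisson equation.

\subsection{The cost of imitating an adaptive solver}

We consider
\[
-\nabla\cdot(\kappa_y\nabla u_y)=f\quad\text{in }D=(0,1)^2,\qquad u_y=0\quad\text{on }\partial D,
\]
with a parameter $y\in\Gamma$. In its $K$th iteration, the AFEM of~\cite{SE} computes the Galerkin solution $u_{V,y}$ in a space $V$ spanned by hat functions from several levels. There are two ways to say that a function $v$ reproduces this result up to $\eps$:
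\begin{gather}
\|u_{V,y}-v\|_{H^1}\le\eps,\label{A1}\\
v\in V\quad\text{and}\quad\|u_y-v\|_{H^1}\le\|u_y-u_{V,y}\|_{H^1}+\eps.\label{A2}
\end{gather}
Up to equivalent norms and scaling, \eqref{A1} is the conclusion of \cite[Corollary~5.1]{SE}. Condition \eqref{A2} is the conclusion of \cite[Theorem~1.1]{SE} for a network that respects the refinement masks. The size stated there is $\Oo(LK\log(\eps^{-1})/\log(c_L^{-1}))$ with $c_L=cL/(1+cL)$, that is, $\Oo(L^2K\log\eps^{-1})$. Our main result determines the size that is needed on one family of data.

\begin{theorem}[Imitating the AFEM can require exponential size]\label{main}
There are constants $C,\eps_0,L_0>0$ with the following property. Let $L\ge L_0$, $K=L-2$ and $\Gamma=[-1,1]^{2^{L-7}}$. There are a right-hand side with $|f|\le C$ and an affine family $0.99\le\kappa_y\le1.01$, both piecewise linear on level $L$, and a marking threshold, such that the AFEM reaches the same space $V$ for all $y\in\Gamma$ and the following holds.
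\begin{enumerate}
\item[(i)] Every CNN with continuous activations and arbitrary fixed masks whose output satisfies \eqref{A1} or \eqref{A2} with $\eps=\eps_0$ for all $y\in\Gamma$ has at least $2^{(L-11)/2}$ parameters.
\item[(ii)] For every $\eps\in(0,\frac12]$, some such CNN with at most $C2^{L/2}\log\eps^{-1}$ parameters satisfies both \eqref{A1} and \eqref{A2} for all $y\in\Gamma$.
\end{enumerate}
\end{theorem}

The space $V$ is a uniform space with one linear constraint on every fourth row of nodes. Each constraint involves the entire row. As a result, about $2^L$ parameters, which change the coefficient only near the left side of $D$, can be read off from the Galerkin solution near the right side. A CNN with $M$ channels, however, passes at most $8M^2$ real numbers from one side to the other.

\subsection{Main contributions}

Theorem~\ref{main} shows that the bound of~\cite{SE} cannot hold with constants independent of $L$ for networks satisfying \eqref{A1} or \eqref{A2}. The analysis in~\cite{SE} uses a lower bound for the smallest eigenvalue of the stiffness matrix of all active hat functions, which is inferred from ellipticity in \cite[Remark~3.1]{SE}. This inference fails for multilevel generating systems, which can even be linearly dependent. Our result shows that neither a finer analysis nor another solver closes the gap. The requirement $v\in V$ in \eqref{A2} matters: a network that ignores the masks and solves on the uniform grid is at least as accurate as the AFEM in the energy norm, up to $\eps$, and is small by~\cite{HGE}.

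Three further results complete the picture. For piecewise polynomial activations with jumps, such as the Heaviside function used for marking, we prove a lower bound $\Omega(2^{L/4})$ for the mean square error. For every space spanned by multilevel hat functions, we construct a solver with $\Oo(2^{L/2}\log\eps^{-1})$ parameters and $\Oo(L)$ precomputed images, so the example is a worst case for the networks covered by our lower bound. With dilated convolutions, the same construction has size $\Oo(L^2\log\eps^{-1})$.

\subsection{Structure of the paper}

Section~\ref{sec:fem} recalls the AFEM, and Section~\ref{sec:ex} constructs the example. Section~\ref{sec:cnn} defines the networks and bounds the information they transmit. The lower and upper bounds are in Section~\ref{sec:expr}, followed by an outlook in Section~\ref{sec:out}. Routine finite element estimates and the network constructions are given in the appendices.

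\section{Finite element discretization and notation}\label{sec:fem}

\subsection{Problem setting}

For $k\ge0$ let $h_k=2^{-k}$ and $\mathcal N_k=h_k\{0,\dots,2^k\}^2$. Cutting each grid square along the direction $(1,1)$ gives the triangulation $\T_k$, with hat functions $\varphi^k_x$, $x\in\mathcal N_k$, and nodal interpolation $I_k$. All hat functions of level $k$ span $\hat U^k$, and the interior ones span $U^k$. The data $\kappa_y$ and $f$ belong to $\hat U^L$. We write $(\cdot,\cdot)$ for the $L^2$ product and
\[
a(v,w)=\int_D\nabla v\cdot\nabla w,\qquad a_y(v,w)=\int_D\kappa_y\nabla v\cdot\nabla w,\qquad |v|_1^2=a(v,v),\qquad\|v\|_y^2=a_y(v,v).
\]
For $v,w\in U^k$ the five-point formula reads
\begin{equation}\label{five}
a(v,w)=\sum_{x\in\mathcal N_k\cap D}v(x)\Big(4w(x)-\sum_{x'\sim x}w(x')\Big),
\end{equation}
where $\sim$ denotes horizontal and vertical neighbors. Equivalently, $|v|_1^2$ is the sum of $(v(x)-v(x'))^2$ over all neighboring pairs. The Galerkin solution $u_{V,y}\in V$ is defined by $a_y(u_{V,y},v)=(f,v)$ for all $v\in V$. Unless stated otherwise, $C$ denotes absolute constants.

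\subsection{Adaptive finite element method}

The AFEM of \cite[Section~2]{SE} starts from $U^1$. In each iteration it computes the Galerkin solution $u_h$ and the estimator
\[
\eta_T^2=h_T^2\|f+\nabla\cdot(\kappa_y\nabla u_h)\|_{L^2(T)}^2+h_T\big\|[\![\kappa_y\nabla u_h]\!]\big\|^2_{L^2(\partial T\cap D)},
\]
where $h_T$ is the diameter of $T$ and $[\![\cdot]\!]$ is the normal jump. A triangle is marked if $\eta_T^2>\delta$. The threshold may depend on the level in~\cite{SE}, but we use a single value.

For each marked $T\in\T_k$, the interior hat functions of level $k+1$ that overlap $T$ are added to the space. These are the hat functions at the vertices and edge midpoints of $T$. Overlap means positive area, in agreement with the $3\times3$ refinement kernel in \cite[Appendix~D.3]{SE}. In our example, only estimators on uniform meshes influence the result.

\section{A refined space with long-range coupling}\label{sec:ex}

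Throughout this section $L$ is large, $K=L-2$, $n=2^K$ and $h=1/n$. We denote the node $(ih,jh)$ by $(i,j)$ and call $j$ its row.

\subsection{Mesh refinement}

Let $\M$ consist of the triangles of $\T_{K-1}$ whose horizontal edge lies in a row $j\equiv2\pmod4$. Let $V$ be the space obtained from $U^{K-1}$ by refining $\M$. For $v\in U^K$ define
\[
s_i=\sin(\pi i/2),\qquad\lambda_j(v)=\sum_{i=0}^n s_i\,v(i,j).
\]

\begin{lemma}[Description of the space]\label{space}
It holds that $V=\{v\in U^K:\lambda_j(v)=0\text{ whenever }4\mid j\}$.
\end{lemma}

\begin{proof}
Every interior edge of $\T_{K-1}$ that is not horizontal belongs to exactly one triangle of $\M$. A horizontal edge belongs to a triangle of $\M$ exactly if its row is $2$ modulo $4$. Hence all interior hat functions of level $K$ are added, except those at $(i,j)$ with $i$ odd and $4\mid j$.

Let $4\mid j$. The functional $\lambda_j$ vanishes on the added functions. For $v\in U^{K-1}$, the sum
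\[
\lambda_j(v)=\tfrac12\sum_{l=0}^{n/2-1}(-1)^l\big(v(2l,j)+v(2l+2,j)\big)
\]
telescopes to boundary values and vanishes as well. Conversely, if $0<j<n$, then modulo the added functions
\[
2\varphi^{K-1}_{(2l,j)}\equiv\varphi^K_{(2l-1,j)}+\varphi^K_{(2l+1,j)},\qquad 1\le l<n/2 .
\]
These $n/2-1$ independent functions span the kernel of $\lambda_j$ within the span of the $n/2$ missing hat functions of row $j$.
\end{proof}

\subsection{Data}

Let $u^*=\sin(\pi x_1)\sin(\pi x_2)$ and $f^*=-\Delta u^*$. A triangle of $\T_{K-1}$ contains $21$ nodes of level $L$ in its interior. Some combination of their hat functions is therefore $L^2$-orthogonal to all affine functions and has maximum norm one. Fix such a combination on a reference triangle. Let $g\in U^L$ be a scaled copy of it on each triangle of $\M$ and zero elsewhere.

Let $J=n/32=2^{L-7}$. For $1\le\nu\le J$ put $r=r_\nu=8\nu-4$. For $n/16\le l<n/8$ consider the two triangles of $\T_K$ with vertices
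\[
T^-_{\nu l}:\ (2l,r),\,(2l,r+1),\,(2l+1,r+1),\qquad
T^+_{\nu l}:\ (2l,r+1),\,(2l+1,r+1),\,(2l+1,r+2).
\]
They share a horizontal edge and lie in $[\frac18,\frac14]\times[0,\frac14]$. Both are contained in the triangle of $\M$ with vertices $(2l,r)$, $(2l,r+2)$, $(2l+2,r+2)$. Let $b^\pm_{\nu l}$ be a hat function of level $L$ at an interior node of $T^\pm_{\nu l}$. It is supported in that triangle and has integral $h^2/16$. We define
\begin{equation}\label{data}
\psi_\nu=\sum_l(-1)^l(b^-_{\nu l}-b^+_{\nu l}),\qquad
\kappa_y=1+\theta\sum_{\nu=1}^Jy_\nu\psi_\nu,\qquad f=I_Lf^*+\Lambda g,
\end{equation}
where $y\in\Gamma=[-1,1]^J$ and the constants $\theta\in(0,0.01]$ and $\Lambda>0$ are chosen below. Note that $|\kappa_y-1|\le\theta$ and that $\kappa_y=1$ for $x_1\ge\frac14$. The function $g$ serves only to steer the marking.

\begin{lemma}[Run of the AFEM]\label{run}
There are absolute constants $\Lambda,C_0$ such that, for $\delta=2C_0h^4$ and all $y\in\Gamma$, the AFEM solves successively in $U^1,\dots,U^{K-1},V$. No value $\eta_T^2$ in the first $K-1$ iterations lies in $(\delta/2,2\delta)$. The Galerkin solution $u_\circ\in U^{K-1}$ is independent of $y$ and satisfies $\|\nabla(u_\circ-u^*)\|_{L^\infty}\le Ch$.
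\end{lemma}

\begin{lemma}[Perturbation estimates]\label{pert}
Let $h\le\theta$ and $y\in\Gamma$. Then $|u_{V,y}-u_\circ|_1\le C\theta$. If $v$ satisfies \eqref{A1} or \eqref{A2} with $\eps=\theta^2$, then $|v-u_{V,y}|_1\le C\theta^{3/2}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:fem}.

\subsection{Recovering the parameter}

We now show that the Galerkin solution reveals $y$ on $D_+=(\frac34,1)\times(0,1)$, far from where the coefficient varies. The Euclidean norm on $\R^J$ is denoted by $|\cdot|$.

\begin{theorem}[Recovery at a distance]\label{rec}
For sufficiently small $h\le\theta$ there is an affine map $R:H^1(D)\to\R^J$ such that $R(v)$ depends only on $v|_{D_+}$ and
\begin{equation}\label{recest}
|R(v)-y|\le C\sqrt J\,\big(\theta+\theta^{-1}|v-u_{V,y}|_1\big)\qquad\text{for all }v\in H^1(D),\ y\in\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\nu$ and let $r=r_\nu$. Let $(\zeta_0,\zeta_1,\zeta_2,\zeta_3)=(56,15,4,1)$ and $\zeta_t=0$ for $t\ge4$. Define $z_\nu,\tilde z_\nu\in U^K$ by
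\[
z_\nu(i,j)=s_i\,\zeta_{|j-r|},\qquad\tilde z_\nu=224\sum_{3n/4<i<n}s_i\,\varphi^K_{(i,r)} .
\]
The functions $z_\nu,\tilde z_\nu,\psi_\nu$ vanish outside the strip $D_\nu=\{x\in D:|x_2-rh|<4h\}$, and these strips are disjoint. Moreover, $\tilde z_\nu$ vanishes outside $D_+$. Both $z_\nu$ and $\tilde z_\nu$ have $\Oo(n)$ nonzero nodal values, all bounded, so $|z_\nu|_1+|\tilde z_\nu|_1\le C\sqrt n$.

We have $s_{i-1}+s_{i+1}=0$, and $4\zeta_t=\zeta_{t-1}+\zeta_{t+1}$ for $t=1,2,3$. Hence \eqref{five} and Lemma~\ref{space} give
\begin{equation}\label{orth}
a(v,z_\nu)=194\lambda_r(v)-\lambda_{r-4}(v)-\lambda_{r+4}(v)=0\qquad\text{for all }v\in V .
\end{equation}
Furthermore, $\lambda_r(z_\nu)=28n=\lambda_r(\tilde z_\nu)$, and both functions vanish on all other rows divisible by $4$. Thus $z_\nu-\tilde z_\nu\in V$. We test the Galerkin equation with this function. By \eqref{orth}, and since $\kappa_y=1$ on $D_+$,
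\begin{equation}\label{ident}
a(u_{V,y},\tilde z_\nu)+(f,z_\nu-\tilde z_\nu)=a_y(u_{V,y},z_\nu)=\theta y_\nu\int_D\psi_\nu\nabla u_{V,y}\cdot\nabla z_\nu .
\end{equation}

On $T^-_{\nu l}$ and $T^+_{\nu l}$, the values of $\nabla u_\circ$ agree, and so do those of $\partial_1z_\nu$. The values of $\partial_2z_\nu$ are $0$ and $-11(-1)^l/h$, respectively. On these triangles $\partial_2u^*\ge\pi\sin\frac\pi8\cos\frac\pi4>0.8$, so $\partial_2u_\circ\ge\frac12$ for small $h$ by Lemma~\ref{run}. Summing over the $n/16$ values of $l$ yields
\[
\gamma_\nu:=\int_D\psi_\nu\nabla u_\circ\cdot\nabla z_\nu=\frac{11h}{16}\sum_l\partial_2u_\circ|_{T^-_{\nu l}}\ge\frac{11}{512}.
\]
Define $R_\nu(v)=\big(a(v,\tilde z_\nu)+(f,z_\nu-\tilde z_\nu)\big)/(\theta\gamma_\nu)$. By \eqref{ident},
\[
R_\nu(v)-y_\nu=\frac{a(v-u_{V,y},\tilde z_\nu)}{\theta\gamma_\nu}+\frac{y_\nu}{\gamma_\nu}\int_D\psi_\nu\nabla(u_{V,y}-u_\circ)\cdot\nabla z_\nu ,
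\]
and therefore
\[
|R_\nu(v)-y_\nu|\le C\sqrt n\,\Big(\theta^{-1}\|\nabla(v-u_{V,y})\|_{L^2(D_\nu)}+\|\nabla(u_{V,y}-u_\circ)\|_{L^2(D_\nu)}\Big).
\]
Squaring, summing over the disjoint strips and applying Lemma~\ref{pert} proves \eqref{recest}.
\end{proof}

Put $\eps_0=\theta^2$. If $v$ satisfies \eqref{A1} or \eqref{A2} with $\eps=\eps_0$, then by Lemma~\ref{pert} the right-hand side of \eqref{recest} is at most $C\sqrt{J\theta}$. We fix $\theta$ so small that this gives
\begin{equation}\label{dec}
|R(v)-y|\le\sqrt J/32 .
\end{equation}
Then we fix $L_0$ so that Theorem~\ref{rec} applies for all $L\ge L_0$. This completes the example.

\section{Convolutional neural networks on multiple grids}\label{sec:cnn}

\subsection{Architecture}

An \emph{image} of level $k\in\{0,\dots,L\}$ is a function on $\mathcal N_k$, and its \emph{mesh width} is $h_k$. The inputs of a network are the nodal images of $\kappa_y$ and $f$. We also allow any number of \emph{fixed images}, such as masks, which are further inputs that do not depend on $y$.

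\begin{definition}[CNN]\label{defcnn}
A CNN $\Psi$ computes a finite sequence of images, called channels. Each channel is either the pointwise product of two earlier channels or inputs of the same level, or has the form
\[
X(x)=\sigma\Big(b+\sum_{X'}\sum_{x'}\mathsf K_{X'}(x'-x)\,X'(x')\Big).
\]
Here $X'$ runs over some earlier channels or inputs whose level differs from that of $X$ by at most one, and $\mathsf K_{X'}$ is a centered $3\times3$ kernel on the finer of the two grids. The activation $\sigma$ may depend on the channel. The number of parameters $M(\Psi)$ counts all kernel entries, biases and products. Some channels are designated as outputs. Reading their interior pixels as coefficients of hat functions and summing gives the function $\fem\Psi(y)\in U^L$.
\end{definition}

This covers the vanilla, $2$-strided, transpose $2$-strided and masked convolutions of~\cite{SE}, with zero padding and arbitrary skip connections. A dense kernel with $N$ entries can be assembled from $\Oo(N)$ one-pixel shifts, so larger kernels change the count only by a constant factor. As in~\cite{HGE,SE}, a repeated layer is counted each time. Dilated kernels are not included.

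Our main lower bound holds for a much larger class.

\begin{definition}[Local network]
A local network of size $M$ computes channels $X_1,\dots,X_M$ with mesh widths $H_1,\dots,H_M$. The value $X_t(x)$ is an arbitrary function, which may depend on $t$ and $x$, of the values $X'(x')$ of inputs and earlier channels with $|x-x'|_\infty\le H_t+H'$, where $H'$ is the mesh width of $X'$. Outputs are defined as above.
\end{definition}

Every CNN is a local network of size at most $M(\Psi)$. Local networks also allow weights that vary in space and global pooling, since a channel of level $0$ may read all earlier pixels.

\subsection{Information crossing the domain}

Fine channels move information only a short distance, while coarse channels have few pixels. The next lemma adapts this observation from~\cite{MS} to local networks.

\begin{lemma}[Cut lemma]\label{cut}
Apply a local network of size $M$ to the data \eqref{data}. There is a list of at most $8M^2$ pixels of its channels, independent of $y$, whose values $\xi(y)$ determine $\fem\Psi(y)|_{D_+}$.
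\end{lemma}

\begin{proof}
Call $X_t$ \emph{fine} if $H_t\le1/(4M)$ and \emph{coarse} otherwise. Put $\rho_0=\frac14$. Let $\rho_t=\rho_{t-1}+2H_t$ if $X_t$ is fine and $\rho_t=\rho_{t-1}$ otherwise. Then $\rho_M\le\frac34$. For each coarse channel, list the pixels with $\rho_t-H_t<x_1\le\rho_t+H_t$. They form at most two columns of $H_t^{-1}+1\le4M$ pixels each, so the list has at most $8M^2$ entries.

We claim that $\xi(y)$ determines $X_t(x)$ whenever $x_1+H_t>\rho_t$. The corresponding statement for the inputs, with $\rho_0$, holds because these input pixels do not depend on $y$. Now take such a pixel of $X_t$ that is not listed. In both the fine and the coarse case it satisfies $x_1-H_t>\rho_{t-1}$. Every pixel $x'$ that it reads therefore satisfies
\[
x_1'+H'\ge x_1-H_t>\rho_{t-1}.
\]
Since $(\rho_t)$ is nondecreasing, the claim follows by induction. Finally, the hat function of an output pixel is nonzero on $D_+$ only if $x_1+H_t>\frac34\ge\rho_t$.
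\end{proof}

\section{Expressivity results}\label{sec:expr}

\subsection{Lower bounds}

In this subsection the data are those of Section~\ref{sec:ex} with $L\ge L_0$.

\begin{theorem}[Continuous networks]\label{lower}
Let $\Psi$ be a local network of size $M$ all of whose pixel values depend continuously on $y\in\Gamma$. If $\fem\Psi(y)$ satisfies \eqref{A1} or \eqref{A2} with $\eps=\eps_0$ for every $y\in\Gamma$, then
\[
M\ge\sqrt J/4=2^{(L-11)/2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{cut} and \eqref{dec}, there are $d\le8M^2$, a continuous map $\xi:\Gamma\to\R^d$ and a map $F$ such that $|F(\xi(y))-y|\le\sqrt J/32$ on $\Gamma$. It suffices to show that $d>J/2$. This is a classical estimate for the nonlinear width of a cube, cf.~\cite{Ste,DHM}, and we include a proof.

Suppose that $d\le J/2$. Let $\mathbb S^d$ be a Euclidean unit sphere in the space of real polynomials of degree at most $d$. For $p\in\mathbb S^d$, at least $J-d$ of the numbers $|p(1)|,\dots,|p(J)|$ are positive. By compactness, the $(J-d)$th largest is bounded below by some $\tau>0$. The map $\mathbb S^d\to\Gamma$ given by
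\[
y_\nu(p)=\max\{-1,\min\{1,p(\nu)/\tau\}\}
\]
is continuous and odd, and $|y(p)|^2\ge J/2$. By the Borsuk--Ulam theorem, $\xi(y)=\xi(-y)$ for some $y=y(p)$. Then
\[
\sqrt{2J}\le2|y|\le|y-F(\xi(y))|+|F(\xi(-y))+y|\le\sqrt J/16,
\]
which is a contradiction.
\end{proof}

Together with Lemma~\ref{run}, this proves Theorem~\ref{main}(i).

\begin{remark}
The theorem allows Heaviside gates whose outputs do not depend on $y$. By the gap around $\delta$ in Lemma~\ref{run}, this is the case for the marking gates of~\cite{SE} that influence the output, once the estimator is approximated accurately. The theorem also applies to iterative solvers on the grids $\mathcal N_k$. A method that uses a bounded number of stencil operations, grid transfers and inner products per level and cycle, all continuous in $y$, needs $\Omega(2^{L/2}/L)$ cycles.
\end{remark}

Some restriction on the local rules is necessary, since an arbitrary discontinuous rule could store all of $y$ in one pixel. For piecewise polynomial activations, continuity can be dropped and the error can be averaged. We count sign patterns as in~\cite{GJ,BMM}. The tool is Warren's bound in the form given in~\cite{GJ}: for $q\ge d$, any $q$ polynomials of degree at most $m\ge1$ in $d$ variables realize at most $(8emq/d)^d$ sign vectors in $\{-1,0,1\}^q$. In particular, $(8emq)^d$ is a bound for all $q\ge1$.

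\begin{theorem}[Activations with jumps]\label{jumps}
Let $p\ge2$. Let $\Psi$ be a CNN whose activations have at most $p$ breakpoints and are polynomials of degree at most $p$ on the remaining intervals. Let $y$ be uniformly distributed on $\Gamma$. If $\mathbb E\|u_{V,y}-\fem\Psi(y)\|_{H^1}^2\le\eps_0^2$, then $M(\Psi)\ge c_p2^{L/4}$, where $c_p>0$ depends only on $p$.
\end{theorem}

\begin{proof}
Let $M\le M(\Psi)$ be the number of channels, let $\hat y=R(\fem\Psi(y))$, and let $N$ be the number of sign vectors taken by $\hat y$.

By \eqref{recest}, Minkowski's inequality and the choice of $\theta$, we have $\mathbb E|\hat y-y|^2\le J/1024$. If $\hat y_\nu$ and $y_\nu$ have different signs, then $|y_\nu|\le\frac18$ or $|\hat y_\nu-y_\nu|>\frac18$. The expected number of such indices is thus at most $J/8+64J/1024=3J/16$. By Markov's inequality, there are at most $J/4$ of them with probability at least $\frac14$. For any fixed sign vector in place of that of $\hat y$, this probability is at most $e^{-J/8}$ by Hoeffding's inequality. Hence $N\ge e^{J/8}/4$.

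Now regard the $d\le8M^2$ listed values in Lemma~\ref{cut} as free variables, and compute the other pixels with $x_1+H_t>\rho_t$ from them. We construct partitions of $\R^d$ such that, on each part of the $t$th partition, these pixels of $X_1,\dots,X_t$ are polynomials of degree at most $p^t$. A product requires no refinement. For an activation, split each part according to the signs of the differences between its arguments and its breakpoints. These are at most $p4^{L+1}$ polynomials. After the last channel, split according to the signs of the $J$ components of $\hat y$, which are polynomials on each part because $R$ is affine. This gives
\[
N\le\big(8e\,p^{M+1}4^{L+1}\big)^{8M^2(M+1)} .
\]
Comparing the two bounds yields $2^L\le C_pM^3(M+L)$. If $M\ge L$, the claim follows. If $M<L$, then $L$ is bounded in terms of $p$, and the claim holds after decreasing $c_p$.
\end{proof}

\subsection{Upper bounds}

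The next theorem shows that Theorem~\ref{lower} is sharp and that no other choice of hat functions gives a larger exponent.

\begin{theorem}[Solvers of optimal size]\label{upper}
Let $0<\mathfrak c\le\mathfrak C$, $\eps\in(0,\frac12]$, and let $V$ be spanned by any set of interior hat functions of levels at most $L$. There is a CNN with
\[
M(\Psi)\le C(\mathfrak c,\mathfrak C)\,2^{L/2}\log\eps^{-1}
\]
that maps all $\kappa,f\in\hat U^L$ with $\mathfrak c\le\kappa\le\mathfrak C$ to a function $v\in V$ with $|v-u_V|_1\le\eps|u_V|_1$, where $u_V$ is the Galerkin solution. More precisely:
\begin{enumerate}
\item[(i)] For the space of Lemma~\ref{space}, the network needs no fixed images and outputs nodal values.
\item[(ii)] For general $V$, it uses $\Oo(L)$ real-valued fixed images that depend only on the given hat functions, and it outputs coefficients of these hat functions.
\item[(iii)] If dilated $3\times3$ kernels are allowed, the factor $2^{L/2}$ can be replaced by $L$ in (i) and by $L^2$ in (ii).
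\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:up}. Part (i) implies Theorem~\ref{main}(ii), because $|u_{V,y}|_1\le C$ in the example and \eqref{A1} implies \eqref{A2} for $v\in V$. Part (iii) and Theorem~\ref{lower} separate dilated from strided convolutions exponentially on a finite element solution map.

The constructions use only linear layers and products. For bounded inputs, the products can be replaced by subnetworks of fixed size with any activation satisfying \cite[Assumption~5.1]{SE}, at an arbitrarily small loss of accuracy, see \cite[Corollary~13, Lemma~20]{HGE}.

\section{Outlook}\label{sec:out}

We showed that removing fewer than $2^K/4$ dimensions from the uniform space $U^K$ can raise the size of a CNN solver from $\Oo(L)$ to $\Theta(2^{L/2})$, and that the AFEM of~\cite{SE} can select such a space. A polynomial guarantee therefore requires a change of the refinement rule, of the architecture or of the notion of accuracy.

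The result is a worst-case statement with unoptimized constants. Its data oscillate on the scale of the grid, and it concerns the reproduction of the AFEM result rather than accuracy up to a constant multiple of the discretization error. It remains open whether similar spaces arise for fixed smooth data. We also do not know whether the precomputed images in Theorem~\ref{upper}(ii) can be replaced by the refinement masks alone. Finally, our lower bounds do not cover networks that combine general smooth activations with gates that switch as $y$ varies.

\appendix

\section{Proofs of the finite element estimates}\label{app:fem}

\begin{proof}[Proof of Lemma~\ref{run}]
All constants in this proof are independent of $\Lambda$.

\emph{The solution on level $K-1$.} On each triangle of $\T_{K-1}$, the function $\kappa_y-1$ has mean zero and $g$ is orthogonal to affine functions. Hence $a(u_\circ,v)=(I_Lf^*,v)$ for all $v\in U^{K-1}$, independently of $y$ and $\Lambda$.

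Let $H=2h$. An interior hat function $\varphi^{K-1}_x$ is symmetric about $x$ and has integral $H^2$. By Taylor expansion and \eqref{five}, both $(I_Lf^*,\varphi^{K-1}_x)$ and $a(I_{K-1}u^*,\varphi^{K-1}_x)$ equal $H^2f^*(x)+\Oo(H^4)$. So the five-point differences of $u_\circ-I_{K-1}u^*$ are $\Oo(H^4)$. Those of the nonnegative function $x_1(1-x_1)$ equal $2H^2$. The discrete maximum principle gives $|u_\circ-I_{K-1}u^*|\le CH^2$, and therefore $\|\nabla(u_\circ-u^*)\|_{L^\infty}\le Ch$.

\emph{Triangles that are not marked.} Let $T\in\T_{K-1}\setminus\M$ and $u_h=u_\circ$. On the closure of $T$ we have $\kappa_y=1$ and $g=0$. The jumps of $\nabla u_\circ$ are at most $Ch$ by the first step. Thus $\eta_T^2\le C_0h^4=\delta/2$ for an absolute constant $C_0$.

\emph{Triangles that are marked.} Let $T\in\T_k$ and $u_h\in U^k$, where either $k\le K-2$, or $k=K-1$ and $T\in\M$. The middle child of each triangle of $\T_{K-2}$ belongs to $\M$, so $T$ contains some $T'\in\M$. On $T'$, the term $\nabla\cdot(\kappa_y\nabla u_h)=\nabla\kappa_y\cdot\nabla u_h$ is piecewise constant on $\T_L$. The function $g$ is not, since it is continuous, nonzero and vanishes on $\partial T'$. By scaling, its $L^2(T')$ distance from the piecewise constants is $c_0h$ with an absolute $c_0>0$. Hence
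\[
\eta_T\ge h_T\big(\Lambda c_0h-\|I_Lf^*\|_{L^2(T')}\big)\ge h_Th\,(\Lambda c_0-C).
\]
Since $h_T\ge h$, a sufficiently large absolute $\Lambda$ gives $\eta_T^2\ge2\delta$.

The first $K-2$ iterations thus mark all triangles, and iteration $K-1$ marks exactly $\M$ on level $K-1$. Marking a coarser triangle again would add no new function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pert}]
Since $g$ has mean zero on each triangle of $\T_{K-1}$, the Poincar\'e inequality gives $|(g,w)|\le Ch|w|_1$. For $w\in H_0^1(D)$ it follows that
\[
a_y(u_y-u^*,w)=(f-f^*,w)-\int_D(\kappa_y-1)\nabla u^*\cdot\nabla w\le C\theta|w|_1 .
\]
Thus $|u_y-u^*|_1\le C\theta$, and Lemma~\ref{run} gives $|u_y-u_\circ|_1\le C\theta$. Let $e=u_y-u_{V,y}$. Since $u_\circ\in V$, C\'ea's lemma yields $|e|_1\le C\theta$. This proves the first claim.

The second claim is trivial under \eqref{A1}, so assume \eqref{A2}. Let $w\in H_0^1(D)$ solve $-\Delta w=e$. On the square, $\|w\|_{H^2}\le C\|e\|_{L^2}$. Galerkin orthogonality gives
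\[
\|e\|_{L^2}^2=a_y(e,w-I_{K-1}w)-\int_D(\kappa_y-1)\nabla e\cdot\nabla w\le C\theta|e|_1\|e\|_{L^2}.
\]
Hence $\|e\|_{L^2}\le C\theta^2$ and $\|e\|_{H^1}\le\|e\|_y+C\theta^2$. By \eqref{A2},
\[
\|u_y-v\|_y\le(1+\theta)\big(\|e\|_{H^1}+\theta^2\big)\le\|e\|_y+C\theta^2 .
\]
As $v\in V$, we conclude that $\|v-u_{V,y}\|_y^2=\|u_y-v\|_y^2-\|e\|_y^2\le C\theta^3$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:up}

The \emph{cost} of an operation is the number of parameters of a CNN that performs it exactly. Except when evaluating residuals, we use only the pixels $(i,j)$ with $0\le i,j<2^k$ on level $k$. The last row and column are set to zero by multiplying with a shifted constant image, and the other boundary pixels can be removed in the same way. For a power of two $m$, an \emph{$m$-block} is one of the dyadic squares of $m\times m$ pixels.

\subsection{Row sums}

Let $\Sigma_m$ replace each pixel by the sum of its row within its $m$-block. The following construction uses pyramid data movement in the spirit of~\cite{MS}. The dilated variant is standard, see e.g.~\cite{Vil}.

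\begin{lemma}[Cost of row sums]\label{rows}
On any level $k$ with $m\le2^k$, the map $\Sigma_m$ has cost $\Oo(\sqrt m)$ without fixed images. With dilated kernels it has cost $\Oo(\log 2m)$. The same holds for column sums.
\end{lemma}

\begin{proof}
We first generate periodic masks. Let $r$ be a power of two not exceeding the number of columns. Start from a constant image $\log_2r$ levels lower, and repeatedly copy the pixel $(i,j)$ to $(2i,2j)$ and $(2i,2j+1)$ by a transpose strided convolution. This gives $\one[r\mid i]$ at cost $\Oo(\log 2r)$. Successive shifts give all masks $\one[i\equiv t\bmod r]$ at total cost $\Oo(r)$.

It suffices to realize a map $E_m$ that writes each row sum of each $m$-block into a pixel of its own and leaves all other pixels zero, for then $\Sigma_m=E_m^\top E_m$. We build $E_m$ from shifts, subsampling, sums and multiplications by masks. Reversing these operations realizes $E_m^\top$ at the same order of cost.

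For $m=q^2$ we arrange that $E_m$ maps to level $k-\log_2q$ and that the row sums of each $m$-block fill the corresponding $q$-block, in the same order for all blocks. Let $E_1$ be the identity. Given $w=E_mz$ with $4m\le2^k$, compute
\[
w'(i,j)=\sum_{t=0}^3w(i+tq,j).
\]
The row sums of the $4m$-blocks are the pixels of $w'$ with $i\bmod4q<q$. On the next coarser level, for each block column $I$, set
\[
(E_{4m}z)(2qI+tq+b,\,j)=w'(4qI+b,\,2j+t),\qquad t\in\{0,1\},\quad0\le b<q .
\]
This has the required layout. It is the restriction to even $i$ and $j$ of
\[
\sum_{t=0}^1\sum_{b=0}^{q-1}\one[i\equiv2tq+2b\bmod4q]\;w'(i-2tq-b,\,j+t).
\]
All shifted images that occur are produced by $\Oo(q)$ successive one-pixel shifts. The step thus costs $\Oo(q)$, and the costs form a geometric sum of size $\Oo(\sqrt m)$. For $m=2q^2$, take $w=E_{q^2}z$ and $(E_mz)(i,j)=\one[i\bmod2q<q]\,(w(i,j)+w(i+q,j))$.

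With dilated kernels, replace $z(i,j)$ by $z(i,j)+z(i+r,j)$ for $r=1,2,4,\dots,m/2$ and multiply by $\one[m\mid i]$.
\end{proof}

Let $\mathcal S_m$ be the space of images that are constant on each row of each $m$-block. It has dimension $m$ per block, and $\mathcal S_{2m}\subset\mathcal S_m$.

\begin{lemma}[Cost of block matrices]\label{block}
Every linear map $\mathcal S_m\to\mathcal S_m$ that acts separately on each $2m$-block can be realized with $\Oo(1)$ fixed images, products, additions, and row or column sums over $2m$-blocks.
\end{lemma}

\begin{proof}
In a $2m$-block, an element of $\mathcal S_m$ consists of two vectors in $\R^{2m}$, one in the left half and one in the right half, indexed by the row. It suffices to apply a matrix $T$, which may depend on the block, to one such vector $v$ and to write the result into one half.

Multiply by the indicator of one column of the source half and take row sums. In local coordinates, this gives the image $(i,j)\mapsto v_j$. Multiply by the indicator of the diagonal and take column sums to obtain $(i,j)\mapsto v_i$. Multiply by the fixed image $(i,j)\mapsto T_{ji}$ and take row sums to obtain $(i,j)\mapsto(Tv)_j$. Finally, multiply by the indicator of the target half.
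\end{proof}

\subsection{Solver construction}

\begin{proof}[Proof of Theorem~\ref{upper}]
\textbf{Reduction to a preconditioner.} For $v\in V$ let $r_v(w)=(f,w)-\int_D\kappa\nabla v\cdot\nabla w$. The values of $r_v$ on all interior hat functions can be computed at cost $\Oo(L)$. Indeed, prolong $v$ to level $L$, evaluate the mass stencil and the stiffness stencil, which is bilinear in $\kappa$ and $v$, and restrict to all levels.

Equip $V'$ with the dual norm of $|\cdot|_1$. Suppose that $B:V'\to V$ is symmetric with
\begin{equation}\label{prec}
c_1\|r\|_{V'}^2\le r(Br)\le c_2\|r\|_{V'}^2
\end{equation}
for absolute constants $c_1,c_2>0$. The iteration $v\gets v+(c_2\mathfrak C)^{-1}Br_v$ contracts the energy error by the factor $1-c_1\mathfrak c/(c_2\mathfrak C)$. Starting from zero, $\Oo(\log\eps^{-1})$ steps suffice. It remains to realize such a map $B$.

\medskip\noindent
\textbf{Part (i).} For $v\in U^K$ define
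\[
(\Pi v)(i,j)=v(i,j)-\tfrac2n\,\one[4\mid j]\,s_i\,\lambda_j(v).
\]
By Lemma~\ref{space}, $\Pi$ is the Euclidean projection of nodal values onto $V$. In particular, it is symmetric. It requires one row sum and masks of period four. Writing $\lambda_j(v)$ as the sum of the differences $v(4l+1,j)-v(4l+3,j)$ shows that
\[
\lambda_j(v)^2\le n\sum_i\big(v(i+1,j)-v(i,j)\big)^2 .
\]
With \eqref{five} we obtain
\[
|v-\Pi v|_1^2\le8\|v-\Pi v\|_{\ell^2}^2=\frac{16}n\sum_{4\mid j}\lambda_j(v)^2\le16|v|_1^2 .
\]
Thus $\|r\|_{V'}\le\|r\circ\Pi\|_{(U^K)'}\le5\|r\|_{V'}$ for all $r\in V'$.

The BPX preconditioner~\cite{BPX},
\[
B_0r=\sum_{k=1}^K\sum_{x\in\mathcal N_k\cap D}r(\varphi_x^k)\varphi_x^k,
\]
has cost $\Oo(K)$ and satisfies \eqref{prec} on $U^K$ with constants independent of $K$~\cite{DK}. Hence $Br=\Pi B_0(r\circ\Pi)$ satisfies \eqref{prec} on $V$. By Lemma~\ref{rows}, its cost is $\Oo(2^{L/2})$.

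\medskip\noindent
\textbf{Part (ii).} Choose a basis of $V$ among the given hat functions. We apply the exact inverse of its Gram matrix $A$ with respect to $a$, so that $c_1=c_2=1$.

\emph{Storage.} The coefficients are stored in two images of level $L$. The slot of $\varphi_x^L$ is the pixel $x$ of the first image. For $k<L$, the slot of $\varphi_x^k$ is the pixel $x+(h_{k+1},h_{k+1})$ of the second. Its coordinates are odd multiples of $h_{k+1}$, so all slots are distinct. To fill the second image, pass from coarse to fine: upsample the image built so far, and add the upsampled and diagonally shifted coefficients of the current level. This map and its transpose cost $\Oo(L)$. We extend $A$ by the identity on unused slots, where the residual is masked to zero, and put $G=A^{-1}$.

\emph{Ranks.} Let $Q$ be an $m$-block, viewed as a half-open grid square of level $\ell$ with $m=2^{L-\ell}$. We also write $Q$ and $Q^c$ for the slots inside and outside it, and claim that
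\begin{equation}\label{rank}
\operatorname{rank}G_{Q,Q^c}\le\operatorname{rank}A_{Q,Q^c}\le16m .
\end{equation}
The first inequality follows from $G_{Q,Q^c}=-A_{Q,Q}^{-1}A_{Q,Q^c}G_{Q^c,Q^c}$.

For the second, note that a hat function of level $k\ge\ell$ has its slot in $Q$ exactly if its node lies in $Q$. A hat function of level $k<\ell$ can have its slot in $Q$ only at the lower left corner. So at most two hat functions of level at most $\ell$ have their slot in $Q$. At most $\sum_{k=\ell+1}^L4\cdot2^{k-\ell}=8m-8$ hat functions of higher level have their node on $\partial Q$. Therefore all but $8m-6$ rows of $A_{Q,Q^c}$ belong to functions supported in the closure of $Q$.

The entries in these rows depend only on the restrictions to $Q$ of the column functions. Such a restriction is zero, or comes from one of the $8m-8$ functions just counted, or is piecewise linear on $\T_\ell$. The restrictions thus span a space of dimension at most $8m-4$. This proves \eqref{rank}.

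\emph{Factorization.} By \eqref{rank}, $G$ is hierarchically semiseparable. We use the standard telescoping form of such matrices, see~\cite{XCGL} and, for its use in neural networks, \cite{Fan}. For $m=1,2,4,\dots,2^L$, let $G_m$ be the block diagonal part of $G$ with respect to the $m$-blocks. Let $\mathcal R_Q$ be the range of $G_{Q,Q^c}$, and let $P_m$ be the orthogonal projection onto the sum of the spaces $\mathcal R_Q$ over all $m$-blocks.

The space $\mathcal R_Q$ is contained in the sum of the spaces of the four children of $Q$, so $P_{2m}P_m=P_{2m}$. The symmetric matrix $G_{2m}-G_m$ has its range in that of $P_m$, so it equals $P_m(G_{2m}-G_m)P_m$. By \eqref{rank}, there are linear maps $W_m$ with values in $\mathcal S_m^{16}$, acting separately on each $m$-block, such that $W_m^\top W_m=P_m$. For $m<2^L$ set
\[
T_m=W_{2m}W_m^\top,\qquad Z_m=W_m(G_{2m}-G_m)W_m^\top .
\]
Given the residual images $r$, compute
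\[
v_1=W_1r,\quad v_{2m}=T_mv_m,\qquad\text{and then}\qquad w_{2^L}=0,\quad w_m=Z_mv_m+T_m^\top w_{2m}.
\]
Since $T_mW_m=W_{2m}$, we have $v_m=W_mr$ and
\[
W_m^\top w_m=(G_{2m}-G_m)r+W_{2m}^\top w_{2m}.
\]
Summing over $m$ gives $Gr=G_1r+W_1^\top w_1$.

The maps $G_1$, $W_1$ and $W_1^\top$ act pixelwise and cost $\Oo(1)$. The maps $T_m$, $T_m^\top$ and $Z_m$ take $\mathcal S_m^{16}$ into itself and act separately on each $2m$-block. By Lemmas~\ref{rows} and~\ref{block}, each costs $\Oo(\sqrt m)$ and uses $\Oo(1)$ fixed images. The total cost is $\Oo(2^{L/2})$, and the same $\Oo(L)$ fixed images serve in every iteration.

\medskip\noindent
\textbf{Part (iii).} With dilated kernels, row and column sums cost $\Oo(\log2m)$. The two preconditioners above then cost $\Oo(L)$ and $\Oo(L^2)$, respectively.
\end{proof}

\end{document}
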